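\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs,microtype}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\TV}{TV}
\newcommand{\R}{\mathbb R}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\bS}{\bm S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cV}{\mathcal V}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ujoint}{\mathsf U_{\mathrm{joint}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Wasserstein Audits with Sparse Intersections:\\
Minimax Rates for the Joint Disparity and Its Shapley Allocation}
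\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The joint Wasserstein disparity of a score, and its Shapley allocation across sensitive attributes, depend on the score distribution in every intersectional cell. The number $m$ of cells grows exponentially with the number of attributes, so many of them are small or empty in a sample. We determine how accurately these quantities can be estimated from $n$ i.i.d.\ observations of a score in $[0,1]$, for all $n$ and $m$ and up to absolute constants. With unknown cell probabilities and arbitrary cell laws, the minimax error is $\rho=\min\{1,\sqrt{m/(n\log m)}\}$. This is the rate for the joint disparity, for each nonempty coalition value, path increment and Shapley value, and for the entire Shapley vector in $\ell_1$ norm. If the cell densities lie between $1/2$ and $2$, the rate for each scalar target becomes $n^{-1/2}+\rho^2$. No fixed number of bounded derivatives improves it, and root-$n$ estimation is possible exactly when $m=O(\sqrt n\log n)$. We also find the rates when the cell probabilities are known. For arbitrary cell laws, a small fixed accuracy $\varepsilon$ then requires $m^{1-\Theta(\varepsilon)}$ observations as $m\to\infty$. The whole allocation can thus be recovered when almost every cell is unobserved, yet in the worst case the value of one binary attribute is as hard to estimate as the total.
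\end{abstract}

\section{Introduction}

A score can pass an audit for each sensitive attribute and still treat their intersections very differently \cite{kearns}. Fernandes Machado, Jamotton and Charpentier \cite{fjc} measure such differences by $\Ujoint$, the mean squared Wasserstein distance from the cell laws to their barycenter. This is also the squared-loss price of demographic parity in regression \cite{chzhen}. They observe that $\Ujoint$ is the variance of a random quantile function, so that the Shapley effects of sensitivity analysis \cite{owen} divide it exactly among the attributes. Their estimation theory fixes the number of cells and a grid of quantiles. Their application drops cells with fewer than twenty observations. As they note, this changes the estimand and says nothing about the omitted intersections, and they leave high-dimensional intersectionality open.

Ten binary attributes already produce more than a thousand cells. We therefore ask how much data is needed to measure and allocate the disparity of the \emph{whole} population, rare cells included. We answer this question, up to absolute constants, for bounded scalar scores.

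The closest earlier work concerns barycenters of sparsely sampled distributions. Peng et al.\ \cite{peng} show that bounded group sizes do not identify the barycenter. They relate it to binomial mixtures (see also \cite{tian}) and estimate it, and the Fr\'echet variance, under structural assumptions. Bourarach, Heck and Patilea \cite{bhp} observe exactly $k$ draws from each of $m$ i.i.d.\ random distributions. For the barycenter and the quantile covariance kernel they obtain the minimax $L^2$ rate $m^{-1/2}+k^{-1/2}+(k\log m)^{-1/4}$, and faster rates under smoothness. An audit has different targets and a different design. Its cell sizes are random and arbitrarily unequal, their expectations are usually unknown, and there may be more cells than observations. With $k=n/m$, our rate $\rho$ is the square of their last term.

We also build on the estimation of nonsmooth functionals, where unbiased estimation of an approximant and lower bounds by moment matching are standard tools \cite{lns,cailow,vv,wuyang}. In particular, $\sqrt{m/(n\log n)}$ is the minimax rate for the $L_1$ distance on $m$ symbols when $n\gtrsim m/\log m$ and $\log n\lesssim\log m$ \cite{vv,jhw}. For binary scores, binary attributes and equal cell probabilities, a terminal path increment is a multiple of such a distance. In general, however, our targets are not sums over cells. Barycenters couple the cell laws, and conditioning divides by unknown stratum probabilities. That a known design can reduce the cost of many categories has been observed for treatment effects \cite{zeng}.

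\paragraph{Contributions.}
First, we find the minimax rate for every nonempty coalition value, path increment and Shapley value. We do so with known and with unknown cell probabilities, and with and without bounds on the densities. Second, for arbitrary cell laws, the absolute errors of all Shapley values add up to the same rate, with no factor depending on the number of attributes. Third, under the density bounds, we obtain a grid-free normal limit for $m=o(\sqrt n\log n)$ whenever the variance does not degenerate. The main tool smooths a functional in the square roots of Poisson intensities, which treats small and large cells by one formula. Proofs are in the appendices.

\section{Sparse cells and the barycentric target}\label{sec:setup}

Let $Z\in[0,1]$ be a score and let $\bS=(S_1,\ldots,S_d)$, where $S_j\in\{1,\ldots,m_j\}$ and $m_j\ge2$. Put $m_A=\prod_{j\in A}m_j$ and $m=m_{[d]}$, so that $d\le\log_2m$. A cell $s$ has weight $p_s=\Pbb(\bS=s)$, conditional distribution function $F_s$ and quantile function $Q_s$. The attributes may be arbitrarily dependent. Cells of weight zero are allowed and are left out of all sums. Norms and inner products of functions are those of $L^2(0,1)$ unless marked otherwise.

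Following \cite{fjc}, set $\cQ=Q_{\bS}$ and $M_A=\E(\cQ\mid S_A)$, and define
\[
\cV(A)=\E\|M_A-M_\varnothing\|^2,\qquad
H_{j\mid A}=\cV(A\cup\{j\})-\cV(A)\quad(j\notin A).
\]
Then $\cV([d])=\Ujoint$. The Shapley value $\phi_j$ is the expectation of $H_{j\mid A}$ when $A$ is the set of predecessors of $j$ in a uniformly random ordering. A \emph{scalar target} $\Theta$ is any one of the numbers
\[
\cV(A)\ \ (A\ne\varnothing),\qquad H_{j\mid A}\ \ (j\notin A),\qquad \phi_j .
\]
With $T(A)=\E\|M_A\|^2$ we have $\cV(A)=T(A)-T(\varnothing)$. Every scalar target therefore has the form
\begin{equation}\label{eq:linear}
\Theta=\sum_Ac_AT(A),\qquad\sum_A|c_A|\le2 .
\end{equation}

Let $\cP$ be the class of all laws of $(Z,\bS)$. Let $\cP_0$ be the subclass in which every cell has a density on $[0,1]$ with values in $[1/2,2]$. For an integer $\alpha\ge1$, let $\cP_\alpha\subset\cP_0$ require in addition that the first $\alpha$ derivatives of each density be bounded by $1$. The minimax risk over a class $\mathcal C$, from $n$ i.i.d.\ observations, is
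\[
\cR_n(\Theta;\mathcal C)=\inf_{\widehat\Theta}\sup_{P\in\mathcal C}\E_P|\widehat\Theta-\Theta(P)| .
\]
We write $\cR_n^*$ for the same quantity when the estimator is also given the exact weights $(p_s)$, for example by a census table. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

\paragraph{One attribute depends on every cell.}
For a binary score with $\theta_s=\Pbb(Z=0\mid\bS=s)$, we have $Q_s(u)=\one\{\theta_s<u\}$. Hence $M_{\{1\}}$ is the conditional distribution function of $\theta_{\bS}$ given $S_1$. A marginal audit of $S_1$ compares only the averages of the cell rates $\theta_s$, whereas $\cV(\{1\})$ compares their histograms.

The empirical cell laws are a poor guide to these histograms. Suppose that the weights are uniform, that $Z$ is a fair coin independent of $\bS$, and that $n\to\infty$ with $n=o(m)$. Almost every observation is then alone in its cell. The plug-in estimate of $\Ujoint=0$ converges to $1/4$, and a minimum-cell rule discards almost all of the data.

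\section{The statistical cost of the information game}\label{sec:main}

Define
\[
\rho=\min\Bigl\{1,\sqrt{\frac m{n\log m}}\Bigr\},\qquad
\rho_*=\begin{cases}
\rho,&n\ge m\log m,\\[1mm]
\min\Bigl\{1,\dfrac{\log(e\,m\log m/n)}{\log m}\Bigr\},&n<m\log m .
\end{cases}
\]

\begin{theorem}[Minimax rates]\label{thm:main}
For all $n\ge1$, $d\ge1$, $m_1,\ldots,m_d\ge2$ and every scalar target $\Theta$,
\begin{align*}
\cR_n(\Theta;\cP)&\asymp\rho,&
\cR_n(\Theta;\cP_0)&\asymp n^{-1/2}+\rho^2,\\
\cR_n^*(\Theta;\cP)&\asymp\rho_*,&
\cR_n^*(\Theta;\cP_0)&\asymp n^{-1/2}+\rho_*^2 .
\end{align*}
The lower bounds in the second line hold already for independent, uniformly distributed attributes.
\end{theorem}

The rates do not depend on the target. If $S_1$ is binary, its marginal audit can be estimated at rate $n^{-1/2}$, by the case $d=1$ of the theorem. Its coalition value $\cV(\{1\})$ is as hard to estimate as $\Ujoint$. The distinction between mixtures and barycenters that organizes \cite{fjc} thus has a statistical cost that is exponential in $d$.

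\begin{corollary}[Sample sizes]\label{cor:size}
There is an absolute constant $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, the smallest sample size giving minimax risk at most $\varepsilon$ for a scalar target is as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
&Unknown weights, all $m$&Known weights, $m\ge m_0(\varepsilon)$\\
\midrule
$\cP$&$\asymp\dfrac m{\varepsilon^2\log m}$&between $m^{1-C\varepsilon}$ and $m^{1-c\varepsilon}$\\[3mm]
$\cP_0$&$\asymp\dfrac1{\varepsilon^2}+\dfrac m{\varepsilon\log m}$&between $m^{1-C\sqrt\varepsilon}$ and $m^{1-c\sqrt\varepsilon}$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

The corollary follows by solving the bounds of Theorem~\ref{thm:main} for $n$. In each of its four cases a fixed accuracy is reached with $n=o(m)$, when almost every cell is empty. Over $\cP_0$, the risk $\cR_n$ is $O(n^{-1/2})$ as $n\to\infty$ if and only if $m=O(\sqrt n\log n)$.

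In the balanced design of \cite{bhp}, each further derivative reduces the cost of sparse sampling. This does not happen when the weights are unknown.

\begin{proposition}[Further smoothness does not help]\label{prop:smooth}
For every integer $\alpha\ge1$ there is $c_\alpha>0$, depending only on $\alpha$, such that $\cR_n(\Theta;\cP_\alpha)\ge c_\alpha(n^{-1/2}+\rho^2)$ for every scalar target.
\end{proposition}

The reason is that a share of order $\rho^2$ of the population can live in cells whose expected counts are of order $1/\log m$. The contribution of these cells cannot be recovered, even when their laws are smooth.

\subsection{The whole allocation}

An audit reports all $d$ Shapley values together. Adding the bounds of Theorem~\ref{thm:main} would lose a factor $d$, and this loss can be avoided.

\begin{theorem}[Simultaneous allocation]\label{thm:vector}
Over $\cP$, the minimax risk for the loss $\sum_{j=1}^d|\widehat\phi_j-\phi_j|$ is $\asymp\rho$ with unknown weights and $\asymp\rho_*$ with known weights. The same holds for the vector of increments along any fixed ordering.
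\end{theorem}

The proof bounds the sum of the absolute biases along an ordering by a single martingale transform. To report percentages, take the positive parts of the $\widehat\phi_j$ and normalize them. When $\Ujoint>0$, the resulting shares have expected $\ell_1$ error at most $C\rho/\Ujoint$, or $C\rho_*/\Ujoint$ with known weights.

\section{Estimation and inference}\label{sec:est}

Let $n_1=n-n^{2/3}/2$ and $\bar n=n_1/3$, so that $n/6\le\bar n\le n/3$. Draw $N_{\rm tot}\sim\Poi(n_1)$. If $N_{\rm tot}>n$, return zero. Otherwise, assign each of the first $N_{\rm tot}$ observations at random to one of three subsamples. A Chernoff bound gives $\Pbb(N_{\rm tot}>n)\le C/n$, and all our targets are bounded. At an additive cost $C/n$ in risk, we may therefore ignore this truncation. In each subsample, cell $s$ then contains $\Poi(\lambda_s)$ i.i.d.\ scores, where $\lambda_s=\bar np_s$, independently across cells and subsamples.

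\subsection{Unknown weights}

Let $K$ be the probability density on $\R$ proportional to $(\sin y/y)^6$. It has a finite fourth moment. For $\tau\ge1$ and a function $g$ on $\R$ or $\R^2$, put
\[
\cK g(\xi)=\E\,g(\xi+Y/\tau),\qquad
[g]_\xi=\sup_y\frac{|g(\xi+y)-g(\xi)|}{(1+|y|)^4},
\]
where $Y$ has independent coordinates with density $K$.

\begin{lemma}[Square-root smoothing]\label{lem:poisson}
Let $g$ be measurable, even in each coordinate and of at most quadratic growth. Then $\cK g(\xi)=\sum_kc_k\xi^{2k}$, a power series over multi-indices $k$ that converges everywhere. Define $\Psi_g(N)=\sum_kc_k(N)_k$, where $(N)_k=\prod_iN_i(N_i-1)\cdots(N_i-k_i+1)$. If $\xi_i\ge0$ and the $N_i\sim\Poi(\xi_i^2)$ are independent, then
\[
\E\Psi_g(N)=\cK g(\xi),\qquad
\Var\Psi_g(N)\le e^{C\tau^2}\min\{1,|\xi|^2\}\,[g]_\xi^2 .
\]
The map $g\mapsto\Psi_g$ is linear. If $g(\xi)=\beta_0+\sum_i\beta_i\xi_i^2$, then $\Psi_g(N)-\sum_i\beta_iN_i$ is constant.
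\end{lemma}

This is a Poisson counterpart of the unbiased estimation of trigonometric approximants in Gaussian noise \cite{lns}. The square root of a Poisson count has noise of order one. The lemma resolves its parameter to scale $1/\tau$, and pays only in variance, which averages out over cells.

To apply it, write $\theta(\xi)=\xi_1^2/|\xi|^2$ for $\xi\in\R^2$, with $\theta(0)=0$, and set
\[
g_u(\xi)=|\xi|^2\one\{\theta(\xi)<u\},\qquad
\xi_s(z)=\Bigl(\sqrt{\lambda_sF_s(z)},\sqrt{\lambda_s\{1-F_s(z)\}}\Bigr).
\]
We use the equivalence $F_s(z)<u\iff z<Q_s(u)$, which also underlies the construction in \cite{peng}. It gives $\lambda_sQ_s(u)=\int_0^1g_u(\xi_s(z))\,dz$. Let the pair $N_s(z)$ count the scores in cell $s$ of the first subsample that are at most $z$ and above $z$. Define
\[
\widehat R_s(u)=\int_0^1\{\Psi_{g_u}(N_s(z))-\Psi_{g_u}(0)\}\,dz .
\]
Given the cell size, this is an affine function of the order statistics. It is zero for an empty cell.

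For a stratum $S_A=a$, let $\widehat R_a=\sum_{s:s_A=a}\widehat R_s$, and let $\widehat R_a'$ be the same statistic on the second subsample. Let $N''_a$ be the size of the stratum in the third subsample. Put $\widehat I_a=\Psi_h(N_a'')$, where $h(\xi)=1/(\xi^2+\tau^{-2})$. The estimator is
\begin{equation}\label{eq:estimator}
\widehat T(A)=\frac1{\bar n}\sum_a\widehat I_a\,\ip{\widehat R_a}{\widehat R_a'},
\qquad \tau^2=\max\{1,c_0\log m\},
\end{equation}
with $c_0$ a small absolute constant. Scalar targets are estimated through \eqref{eq:linear}, so the estimated Shapley values sum exactly to the estimated disparity. When $\rho=1$ we return zero instead. The same estimator attains the rates for $\cP$ and $\cP_0$, without knowing which class contains the law.

\subsection{Known weights}

If $n\ge m\log m$, the estimator \eqref{eq:estimator} remains optimal. For smaller $n$ we use L-moments \cite{hosking}, as in \cite{bhp}: the $r$th Legendre coefficient of $Q_s$ has an unbiased estimator from $r$ scores in cell $s$. Few cells may contain $r$ scores, but the probability of this event is known and can be corrected for. We estimate about $1/\rho_*$ coefficients in cells of at least average weight and progressively fewer in lighter cells. Appendix~\ref{app:known} gives the formula.

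\subsection{A grid-free normal limit}

For a bounded function $f$ on $[0,1]$, define
\begin{equation}\label{eq:iota}
\iota_{s,f}(z)=\ip{Q_s}f-\int_0^1f(F_s(y))\{\one\{z\le y\}-F_s(y)\}\,dy .
\end{equation}
With the coefficients of \eqref{eq:linear}, let
$\psi_\Theta(z,s)=\sum_Ac_A\{2\iota_{s,M_A(s_A)}(z)-\|M_A(s_A)\|^2\}$.
This function is bounded by an absolute constant and has mean $\Theta$.

\begin{proposition}[Asymptotic linearity]\label{prop:clt}
Average the estimator of $\Theta$ given by \eqref{eq:estimator} over the three cyclic rotations of the subsamples, and multiply the average by $2-N_{\rm tot}/n_1$. Uniformly over $\cP_0$, the result $\widehat\Theta$ satisfies
\[
\E\Bigl|\widehat\Theta-\frac1n\sum_{i=1}^n\psi_\Theta(Z_i,\bS_i)\Bigr|\le C(\rho^2+n^{-2/3}).
\]
Hence $\sqrt n(\widehat\Theta-\Theta)/\sqrt{\Var\psi_\Theta}\Rightarrow N(0,1)$ along any sequence of laws in $\cP_0$ for which $m=o(\sqrt n\log n)$ and $\liminf\Var\psi_\Theta>0$.
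\end{proposition}

The limit is centered at the target itself, with no quantile grid and no omitted cells. If $m/(\sqrt n\log n)\to\infty$, Theorem~\ref{thm:main} shows that no estimator has risk $O(n^{-1/2})$ uniformly over $\cP_0$.

\section{Discussion}

Rare intersections need not be removed from the estimand. The disparity and its allocation are averages over cells, and they can be estimated long before the individual cell laws can. A table of cell weights, which contains no information about the score, lowers the required sample size by a power of $m$ at any small fixed accuracy. On the other hand, a coarser question does not help. Every nonempty coalition inherits the worst-case difficulty of the finest cells, so refining one attribute makes the allocation to every other attribute harder to estimate.

The results concern bounded scalar scores, and the known-weight rates assume that the weights are exact. We have not optimized the constants or studied the estimators numerically. Theorem~\ref{thm:vector} covers the class $\cP$, and we do not determine the sharp $\ell_1$ rate over $\cP_0$. Multivariate and unbounded scores are not treated. Finally, the lower bounds concern the size of a disparity. They do not apply to the easier task of testing exact parity.

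\begin{thebibliography}{99}\small
\bibitem{bhp} N.~Bourarach, G.~Heck and V.~Patilea. Minimax rates for Wasserstein barycenters and quantile covariance kernels: three sampling regimes. arXiv:2612.35086, 2026.
\bibitem{burkholder} D.~L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. \emph{Ann. Probab.}, 12:647--702, 1984.
\bibitem{cailow} T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39:1012--1041, 2011.
\bibitem{chzhen} E.~Chzhen, C.~Denis, M.~Hebiri, L.~Oneto and M.~Pontil. Fair regression with Wasserstein barycenters. In \emph{NeurIPS}, 2020.
\bibitem{fjc} A.~Fernandes Machado, C.~Jamotton and A.~Charpentier. Multi-sensitive distributional fairness: joint Wasserstein audits and Shapley allocation. arXiv:2610.19252, 2026.
\bibitem{hosking} J.~R.~M. Hosking. L-moments: analysis and estimation of distributions using linear combinations of order statistics. \emph{J. R. Stat. Soc. B}, 52:105--124, 1990.
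\bibitem{jhw} J.~Jiao, Y.~Han and T.~Weissman. Minimax estimation of the $L_1$ distance. \emph{IEEE Trans. Inform. Theory}, 64:6672--6706, 2018.
\bibitem{kearns} M.~Kearns, S.~Neel, A.~Roth and Z.~S. Wu. Preventing fairness gerrymandering: auditing and learning for subgroup fairness. In \emph{ICML}, 2018.
\bibitem{klaassen} C.~A.~J. Klaassen. On an inequality of Chernoff. \emph{Ann. Probab.}, 13:966--974, 1985.
\bibitem{lns} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113:221--253, 1999.
\bibitem{owen} A.~B. Owen. Sobol' indices and Shapley value. \emph{SIAM/ASA J. Uncertain. Quantif.}, 2:245--251, 2014.
\bibitem{peng} J.~Peng, F.~Stijven, L.~Wang and P.~B. Gilbert. Estimating the Wasserstein barycenter of one-dimensional distributions under sparse sampling. arXiv:2606.10096, 2026.
\bibitem{tian} K.~Tian, W.~Kong and G.~Valiant. Learning populations of parameters. In \emph{NeurIPS}, 2017.
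\bibitem{vv} G.~Valiant and P.~Valiant. The power of linear estimators. In \emph{FOCS}, 2011.
\bibitem{wuyang} Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory}, 62:3702--3720, 2016.
\bibitem{zeng} Z.~Zeng, S.~Balakrishnan, Y.~Han and E.~H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.
\end{thebibliography}

\clearpage
\appendix

\section{Proof of the smoothing lemma}\label{app:poisson}

\begin{proof}[Proof of Lemma~\ref{lem:poisson}]
The kernel $K$ is entire and even, and $|K(y+\mathrm iv)|\le Ce^{6|v|}(1+|y|)^{-6}$. By Cauchy's estimate, its first two derivatives are $O((1+|y|)^{-6})$ on $\R$. The formula
\[
\cK g(w)=\int g(y)\prod_i\tau K(\tau(w_i-y_i))\,dy
\]
extends $\cK g$ to an entire function that is even in each coordinate. By analytic continuation, $\cK1\equiv1$. For real $\xi$ and complex $w$ it follows that
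\begin{equation}\label{eq:complex}
|\cK g(\xi+w)-g(\xi)|
\le[g]_\xi\int(1+|y|)^4\prod_i\tau|K(\tau(w_i-y_i))|\,dy
\le C[g]_\xi\,e^{C\tau|w|}.
\end{equation}

By evenness, $\cK g(w)=f((w_i^2)_i)$ for an entire function $f(\mu)=\sum_kc_k\mu^k$. Taking $\xi=0$ in \eqref{eq:complex} gives $|f(\mu)|\le C_{g,\tau}\exp(\sum_i|\mu_i|/4)$. Cauchy's estimate with radii $4k_i$ then gives $k!\,|c_k|\le C_{g,\tau}$. Thus $\sum_k|c_k|(N)_k\le C_{g,\tau}2^{\sum_iN_i}$, which justifies the termwise computations below.

Put $\mu_i=\xi_i^2$. The Poisson factorial moments satisfy
\[
\E(N)_k=\mu^k,\qquad
\E(N)_k(N)_l=\sum_j\binom kj\binom lj\,j!\,\mu^{k+l-j}
=\sum_j\frac{\mu^j}{j!}(\partial^j\mu^k)(\partial^j\mu^l).
\]
Therefore $\E\Psi_g(N)=f(\mu)=\cK g(\xi)$ and
\[
\Var\Psi_g(N)=\sum_{j\ne0}\frac{\mu^j}{j!}\{\partial^jf(\mu)\}^2 .
\]
Let $\bar\mu_i=\max\{\mu_i,1\}$, so that $\mu^j\le\min\{1,|\xi|^2\}\bar\mu^j$ for $j\ne0$. Let $\zeta$ have independent standard complex Gaussian coordinates. The monomials $\zeta^j$ are orthogonal and $\E|\zeta^j|^2=j!$. Taylor expansion of $f$ at $\mu$ now gives
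\[
\Var\Psi_g(N)\le\min\{1,|\xi|^2\}\;\E\bigl|f\bigl((\mu_i+\sqrt{\bar\mu_i}\,\zeta_i)_i\bigr)-g(\xi)\bigr|^2 .
\]

Let $\xi_i+w_i$ be a square root of $\mu_i+\sqrt{\bar\mu_i}\,\zeta_i$ with nonnegative real part. Then
\[
|w_i|\,|2\xi_i+w_i|=\sqrt{\bar\mu_i}\,|\zeta_i|,\qquad |2\xi_i+w_i|\ge\max\{\xi_i,|w_i|\}.
\]
So $|w_i|\le|\zeta_i|$ if $\mu_i\ge1$, and $|w_i|\le|\zeta_i|^{1/2}$ otherwise. By \eqref{eq:complex}, the last expectation is at most $C[g]_\xi^2\,\E e^{C\tau(1+|\zeta|)}\le e^{C\tau^2}[g]_\xi^2$.

Linearity is clear. If $g$ is affine in the $\xi_i^2$, then $\cK g-g$ is constant, which proves the final assertion.
\end{proof}

Each coefficient $c_k$ is the integral of $g$ against a fixed kernel. Hence $g\mapsto\Psi_g$ also commutes with the integrals over $u$ used below.

\section{Upper bounds with unknown weights}\label{app:unknown}

We may assume $\rho<1$. In this appendix $\Gamma$ denotes a quantity $e^{C\tau^2}$, where $C$ may change between occurrences. There are finitely many occurrences, so we can choose $c_0$ in \eqref{eq:estimator} such that $\Gamma\le C\sqrt m$ in all of them. Put
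\[
\delta_s=\frac1{\tau^2\lambda_s},\qquad\delta=\frac m{\tau^2\bar n}.
\]
Then $\E\delta_{\bS}\le\delta\le C\rho^2$.

\subsection{One cell}

Write $\E\widehat R_s=\lambda_s\widetilde Q_s$ and $D_s=\widehat R_s-\E\widehat R_s$. Let $e_1=1$ and $e_r(u)=\sqrt2\cos(\pi(r-1)u)$, $r\ge2$, be the cosine basis. Let $\|f\|_L$ be the sum of $\|f\|_\infty$ and the Lipschitz constant of $f$.

\begin{lemma}[Cellwise bounds]\label{lem:cell}
For every cell, the following hold.
\begin{enumerate}
\item[(a)] $\|\widetilde Q_s\|_\infty\le C$ and $|\ip{Q_s}{e_r}|+|\ip{\widetilde Q_s}{e_r}|\le C/r$.
\item[(b)] If $f$ is Lipschitz, then $|\ip{\widetilde Q_s-Q_s}f|\le C\|f\|_L\delta_s$ and
\[
\Var\Bigl\{\ip{\widehat R_s}f-\sum_i\iota_{s,f}(Z_i)\Bigr\}\le\Gamma\|f\|_L^2 ,
\]
where the sum runs over the observations in cell $s$ of the first subsample.
\item[(c)] $\E\ip{D_s}f^2\le\Gamma\lambda_s\|f\|_\infty^2$ for bounded $f$, and $\E\|D_s\|^2\le\Gamma\lambda_s\sqrt{1+\lambda_s}$.
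\item[(d)] If the cell has a density that is at least $1/2$ on $[0,1]$, then $\|\widetilde Q_s-Q_s\|^2\le C\delta_s$ and $\E\|D_s\|^2\le\Gamma\lambda_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the index $s$. Note that $|\xi(z)|^2=\lambda$ and $\theta(\xi(z))=F(z)$. For bounded $f$, put
\[
\Phi(t)=\int_t^1f(u)\,du,\qquad
g_f(\xi)=\int_0^1f(u)g_u(\xi)\,du=|\xi|^2\Phi(\theta(\xi)).
\]
Then $\lambda\ip Qf=\int_0^1g_f(\xi(z))\,dz$ and $\lambda\ip{\widetilde Q}f=\int_0^1\{\cK g_f(\xi(z))-\cK g_f(0)\}\,dz$. In polar coordinates $\theta=\cos^2\varphi$, and $|\cos^2\varphi-\cos^2\varphi'|\le|\sin(\varphi-\varphi')|$. Hence
\begin{equation}\label{eq:angle}
\max\{|\xi|,|\xi'|\}\,|\theta(\xi)-\theta(\xi')|\le|\xi-\xi'| .
\end{equation}

(a) We claim that $|g(\xi)|\le B|\xi|^2$ for all $\xi$ implies $|\cK g(\xi)-\cK g(0)|\le CB|\xi|^2$. For $|\xi|\ge1/\tau$ this follows from $|\cK g(\xi)|\le B(|\xi|^2+C\tau^{-2})$, used at $\xi$ and at $0$. On the ball $|\xi|\le1/\tau$, differentiating the kernel bounds the second derivatives of $\cK g$ by
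\[
C\tau^2\int B|\xi+y/\tau|^2\prod_i(1+|y_i|)^{-6}\,dy\le CB .
\]
The gradient of $\cK g$ vanishes at $0$ by evenness, and the claim follows. Apply it to $g_u$ with $B=1$, and to $g_{e_r}$ with $B=\|\Phi\|_\infty\le C/r$. The latter bound on $\Phi$ also controls $\ip Q{e_r}$.

(b) Fix $z$ and write $\xi=\xi(z)$ and $t=F(z)$. The tangent function
\[
\ell(\xi')=|\xi'|^2\{\Phi(t)-f(t)(\theta(\xi')-t)\}
\]
is linear in $(\xi_1'^2,\xi_2'^2)$, with coefficients bounded by $2\|f\|_\infty$. By \eqref{eq:angle},
\[
|g_f(\xi')-\ell(\xi')|\le\|f\|_L|\xi'|^2(\theta(\xi')-t)^2\le\|f\|_L|\xi'-\xi|^2 .
\]
Each of $|\cK\ell(\xi)-\ell(\xi)|$, $|\cK(g_f-\ell)(\xi)|$ and $|\cK g_f(0)|$ is therefore at most $C\|f\|_L\tau^{-2}$. Since $\ell(\xi)=g_f(\xi)$, this proves the bias bound. Moreover, $[g_f-\ell]_\xi\le\|f\|_L$, and up to a constant
\[
\Psi_\ell(N(z))=\sum_i\{\Phi(t)-f(t)(\one\{Z_i\le z\}-t)\}.
\]
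The integral of this sum over $z$ is $\sum_i\iota_{s,f}(Z_i)$. Lemma~\ref{lem:poisson} applied to $g_f-\ell$, followed by Minkowski's inequality in $z$, gives the variance bound.

(c) By \eqref{eq:angle}, $|g_f(\xi+y)-g_f(\xi)|\le\|f\|_\infty(3|\xi||y|+|y|^2)$. Hence $[g_f]_{\xi(z)}\le C\|f\|_\infty(1+\sqrt\lambda)$. The first claim follows from Lemma~\ref{lem:poisson}, because $\min\{1,\lambda\}(1+\lambda)\le2\lambda$. Next, \eqref{eq:angle} gives
\begin{equation}\label{eq:jump}
|g_u(\xi+y)-g_u(\xi)|\le2|\xi||y|+|y|^2+|\xi|^2\one\{|y|\ge|\xi|\,|u-\theta(\xi)|\},
\end{equation}
and consequently
\begin{equation}\label{eq:semi}
[g_u]_{\xi(z)}\le C(1+\sqrt\lambda)+\lambda\bigl(1+\sqrt\lambda\,|u-F(z)|\bigr)^{-4}.
\end{equation}
The square of the right side has integral at most $C(1+\lambda)^{3/2}$ over $u$. Lemma~\ref{lem:poisson} and Jensen's inequality in $z$ give the second claim.

(d) Now $dz\le2\,dF(z)$, so the integral of \eqref{eq:semi} over $z$ is at most $C(1+\sqrt\lambda)$. Minkowski's inequality gives $\Var\widehat R(u)\le\Gamma\lambda$ for every $u$. Next put $y=Y/\tau$ in \eqref{eq:jump}, take expectations and integrate over $z$. Together with $|\cK g_u(0)|\le C\tau^{-2}$, this gives
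\[
\lambda|\widetilde Q(u)-Q(u)|\le C(\sqrt\lambda/\tau+\tau^{-2}).
\]
Thus $|\widetilde Q-Q|\le C\sqrt{\delta_s}$ when $\delta_s\le1$. When $\delta_s>1$, the same bound follows from (a).
\end{proof}

\subsection{One stratum}

Fix a stratum $S_A=a$ and drop its index. It contains $b=m/m_A$ cells and has total intensity $\lambda=\sum_s\lambda_s>0$. Let $M$ and $\widetilde M$ be the averages of $Q_s$ and $\widetilde Q_s$ over its cells, with weights $\lambda_s/\lambda$. Let $D=\sum_sD_s$, and let $D'$ be its copy from the second subsample. Put $I=\E\widehat I$, $J=\widehat I-I$ and $\lambda_+=\lambda+\tau^{-2}$. Note that $1+\lambda\le\tau^2\lambda_+$.

For $\xi'=\sqrt\lambda+y$ we have $\xi'^2-\lambda=y(2\xi'-y)$, and therefore
\[
0\le h(\xi')-\frac1{\lambda_+}+\frac{\xi'^2-\lambda}{\lambda_+^2}
=\frac{(\xi'^2-\lambda)^2}{(\xi'^2+\tau^{-2})\lambda_+^2}
\le\frac{8y^2+2\tau^2y^4}{\lambda_+^2}.
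\]
Taking $y=Y/\tau$ gives $|I-1/\lambda_+|\le C\tau^{-2}\lambda_+^{-2}$. Applying Lemma~\ref{lem:poisson} to the displayed remainder, we obtain
\begin{equation}\label{eq:recip}
|\lambda I-1|\le\frac C{1+\tau^2\lambda},\qquad
\E\Bigl(J+\frac{N''-\lambda}{\lambda_+^2}\Bigr)^2\le\frac\Gamma{\lambda_+^4},\qquad
|I|\le\frac\Gamma{1+\lambda},\qquad
\E J^2\le\frac\Gamma{(1+\lambda)^3}.
\end{equation}

Let $G=\ip{\widehat R}{\widehat R'}$ and $X=\widehat IG$. Since $G-\E G=\lambda\ip{D+D'}{\widetilde M}+\ip D{D'}$,
\begin{equation}\label{eq:four}
X-\E X=\ip{D+D'}{\lambda I\widetilde M}+I\ip D{D'}+J(G-\E G)+\lambda^2J\|\widetilde M\|^2 .
\end{equation}
The variables $D$, $D'$ and $J$ are independent and centered, and $\E\ip D{D'}^2\le(\E\|D\|^2)^2$. Lemma~\ref{lem:cell}(a,c) and independence across cells give
\[
\E\ip D{\widetilde M}^2\le\Gamma\lambda,\qquad
\E\|D\|^2\le\Gamma\lambda\sqrt{1+\lambda},\qquad
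\Var G\le\Gamma\lambda^2(1+\lambda).
\]
By \eqref{eq:recip}, each term of \eqref{eq:four} has second moment at most $\Gamma\lambda$. The third also has second moment at most $\Gamma$.

Set $\widetilde{\cQ}=\widetilde Q_{\bS}$ and $\widetilde T(A)=\E\|\E(\widetilde{\cQ}\mid S_A)\|^2$. We have $\E X=\lambda\cdot\lambda I\|\widetilde M\|^2$, and different strata are independent. Summing over strata yields
\begin{equation}\label{eq:TA}
\Var\widehat T(A)\le\frac\Gamma n,\qquad
|\E\widehat T(A)-\widetilde T(A)|\le C\delta\,\frac{m_A}m .
\end{equation}

\subsection{Arbitrary cell laws}

Fix an ordering with initial segments $\varnothing=A_0\subset\cdots\subset A_d=[d]$. Let
\[
\Delta_k=\E(\cdot\mid S_{A_k})-\E(\cdot\mid S_{A_{k-1}}).
\]
The $k$th increment of $T$ is $H_k=\E\|\Delta_k\cQ\|^2$. Write $\widetilde H_k$ and $\widehat H_k$ for the increments of $\widetilde T$ and $\widehat T$. Since $\Delta_k$ is an orthogonal projection,
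\[
\widetilde H_k-H_k=\E\ip{\widetilde{\cQ}-\cQ}{\Delta_k(\widetilde{\cQ}+\cQ)} .
\]
Let $\sigma_k\in\{-1,1\}$ be a sign of this number, and put $\mathcal T=\sum_k\sigma_k\Delta_k$. Burkholder's inequality for martingale transforms \cite{burkholder} states that $\|\mathcal TW\|_4\le3\|W\|_4$ for every real random variable $W$, whatever the filtration and the signs. Let $X_r^\pm=\ip{\widetilde{\cQ}\pm\cQ}{e_r}$. Parseval's identity and H\"older's inequality give
\[
\sum_k|\widetilde H_k-H_k|=\sum_{r\ge1}\E(X_r^-\,\mathcal TX_r^+)\le3\sum_{r\ge1}\|X_r^-\|_{4/3}\|X_r^+\|_4 .
\]
By Lemma~\ref{lem:cell}(a,b), $|X_r^\pm|\le C/r$ and $\E|X_r^-|\le Cr\delta$. Hence
\[
\|X_r^-\|_{4/3}\le\|X_r^-\|_\infty^{1/4}\|X_r^-\|_1^{3/4}\le Cr^{1/2}\delta^{3/4}.
\]
Splitting the sum at $r=\delta^{-1/2}$, we obtain
\[
\sum_k|\widetilde H_k-H_k|\le C\sum_{r\ge1}\min\{r^{-2},\,r^{-1/2}\delta^{3/4}\}\le C\sqrt\delta .
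\]

Since every $m_j\ge2$, we have $\sum_km_{A_k}\le2m$. Together with \eqref{eq:TA} and $d\le\log_2m$, this gives
\begin{equation}\label{eq:path}
\E\sum_{k=1}^d|\widehat H_k-H_k|\le C\sqrt\delta+C\delta+C\,d\,m^{1/4}n^{-1/2}\le C\rho .
\end{equation}
Every $H_{j\mid A}$ is an increment along some ordering, and every $\cV(A)$ is a partial sum of such increments. Averaging \eqref{eq:path} over orderings bounds $\E\sum_j|\widehat\phi_j-\phi_j|$. This proves the upper bounds over $\cP$ with unknown weights in Theorems~\ref{thm:main} and~\ref{thm:vector}.

\subsection{Bounded densities}

Over $\cP_0$, every $M_A(a)$ is $2$-Lipschitz. Lemma~\ref{lem:cell}(b,d) and Jensen's inequality give
\[
|\widetilde T(A)-T(A)|\le2\,|\E\ip{\widetilde{\cQ}-\cQ}{M_A}|+\E\|\widetilde{\cQ}-\cQ\|^2\le C\delta .
\]
By \eqref{eq:TA}, the bias of $\widehat T(A)$ is at most $C\delta$.

Return to \eqref{eq:four}. By Lemma~\ref{lem:cell}(d), $\E\|D\|^2\le\Gamma\lambda$ and $\|\widetilde M-M\|^2\le Cb/\lambda$. The second term therefore has second moment at most $\Gamma$, as does the third. Also, $(\lambda I-1)^2$ and $(\lambda^2/\lambda_+^2-1)^2$ are at most $C/\lambda$. Using \eqref{eq:recip}, we can thus replace the first term by $\ip{D+D'}M$ and the fourth by $-(N''-\lambda)\|M\|^2$, with errors of second moment at most $\Gamma b$. By Lemma~\ref{lem:cell}(b), we can replace $\ip{D+D'}M$ by the centered sum of the $\iota_{s,M}(Z_i)$, with an error of the same size.

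All these errors are centered and independent across strata. Write $M_{A,i}$ for the value of $M_A$ at $\bS_i$. We have shown that
\begin{equation}\label{eq:expansion}
\widehat T(A)=\frac1{\bar n}\Bigl\{\sum_{i\in\text{subsamples }1,2}\iota_{\bS_i,M_{A,i}}(Z_i)-\sum_{i\in\text{subsample }3}\|M_{A,i}\|^2\Bigr\}+\mathrm{Rem}_A ,
\end{equation}
where the first term has mean $T(A)$ and variance at most $C/n$, and
\[
\E\,\mathrm{Rem}_A^2\le C\delta^2+\Gamma m/n^2\le C\rho^4 .
\]
With \eqref{eq:linear}, this proves $\cR_n(\Theta;\cP_0)\le C(n^{-1/2}+\rho^2)$.

\begin{proof}[Proof of Proposition~\ref{prop:clt}]
Let $\overline\Theta$ be the average over the three rotations. Put $\epsilon=N_{\rm tot}/n_1-1$ and $W_k=\sum_{i\le k}\{\psi_\Theta(Z_i,\bS_i)-\Theta\}$. By \eqref{eq:expansion},
\[
\overline\Theta=\Theta+\Theta\epsilon+W_{N_{\rm tot}}/n_1+\mathrm{Rem},\qquad\E\,\mathrm{Rem}^2\le C\rho^4 .
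\]
Therefore
\[
\widehat\Theta=(1-\epsilon)\overline\Theta=\Theta+W_{N_{\rm tot}}/n_1+\mathrm{Rem}-\epsilon(\overline\Theta-\Theta).
\]
By the Cauchy--Schwarz inequality, the last term has mean absolute value at most $Cn^{-1/2}(n^{-1/2}+\rho^2)$. Since $N_{\rm tot}$ is independent of the data and $\E|N_{\rm tot}-n|\le Cn^{2/3}$, we also have $\E|W_{N_{\rm tot}}/n_1-W_n/n|\le Cn^{-2/3}$. This proves the bound. If $m=o(\sqrt n\log n)$, then $\rho^2=o(n^{-1/2})$, and the limit follows from Lindeberg's theorem for bounded triangular arrays.
\end{proof}

\section{Upper bounds with known weights}\label{app:known}

By Appendix~\ref{app:unknown}, we may assume that $x=m\log m/n>1$. Put
\[
L=\Bigl\lfloor\frac{c_1\log m}{\log(ex)}\Bigr\rfloor
\]
for a small absolute constant $c_1$. If $L=0$, then $\rho_*\ge c_1$ and the zero estimator suffices. Otherwise
\[
1/L\le C\rho_*,\qquad L\le\log m,\qquad(ex)^L\le m^{c_1},\qquad n\ge m^{1-c_1}.
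\]
Let $\beta=1$ for $\cP$ and $\beta=2$ for $\cP_0$. We construct $\widehat T$ such that, along every ordering,
\begin{equation}\label{eq:knownpath}
\E\sum_{k=1}^d|\widehat H_k-H_k|\le CL^{-\beta}.
\end{equation}
As after \eqref{eq:path}, this implies all remaining upper bounds in Theorems~\ref{thm:main} and~\ref{thm:vector}.

\paragraph{Approximation.}
Let $P_r$ be the orthonormal Legendre polynomial of degree $r-1$ on $[0,1]$, and put $q_{s,r}=\ip{Q_s}{P_r}$. For every real $R>0$,
\begin{equation}\label{eq:tail}
\sum_{r>R}q_{s,r}^2\le CR^{-\beta}.
\end{equation}
This is trivial for $R<1$. For Lipschitz $f$, the Legendre equation $(u(1-u)P_r')'=-r(r-1)P_r$ and Bessel's inequality give
\[
\sum_rr(r-1)\ip f{P_r}^2\le\int_0^1u(1-u)f'(u)^2\,du .
\]
Taking $f=Q_s$ settles $\cP_0$. For $\cP$, extend $Q_s$ by $1$ to the right and take $f(u)=R\int_u^{u+1/R}Q_s$. Monotonicity gives $\|f-Q_s\|^2\le1/R$ and $\|f'\|^2\le R$, and \eqref{eq:tail} follows.

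Call a pair $(s,r)$ \emph{active} if $r\le L$ and $p_s\ge(r/L)^6/m$. Let $\widetilde q_{s,r}=q_{s,r}$ for active pairs and $\widetilde q_{s,r}=0$ otherwise. In this appendix, $\widetilde T$ and $\widetilde H_k$ are defined from $\widetilde Q_s=\sum_r\widetilde q_{s,r}P_r$.

Both $H_k$ and $\widetilde H_k$ are sums over $r$ of scalar variance increments. The indices $r>L$ contribute at most $\sum_{r>L}\E q_{\bS,r}^2\le CL^{-\beta}$ to $\sum_k|\widetilde H_k-H_k|$. Split the other indices into blocks $R/2<r\le R$, with $R=2^{-i}L$ and $i\ge0$. Let $q$ and $\widetilde q$ be the random coefficient vectors of one block. They differ only on cells with $p_s<(R/L)^6/m$, whose total weight is at most $(R/L)^6$. By orthogonality of the $\Delta_k$, the Cauchy--Schwarz inequality and \eqref{eq:tail}, the block contributes at most
\[
(\E|q-\widetilde q|^2)^{1/2}(\E|q+\widetilde q|^2)^{1/2}\le CR^{-\beta}(R/L)^3 .
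\]
Summing over the blocks gives $\sum_k|\widetilde H_k-H_k|\le CL^{-\beta}$.

\paragraph{Unbiased estimation.}
For independent scores from cell $s$, we have $\int_0^1Q_s(u)u^{i-1}du=i^{-1}\E\max(Z_1,\ldots,Z_i)$. The absolute values of the coefficients of $P_r$ sum to at most $C^r$. Hence there is a function $\kappa_r$ of $r$ scores, not depending on $s$, with mean $q_{s,r}$ and $|\kappa_r|\le C^r$.

For an active pair, let $N\sim\Poi(\lambda_s)$ be the size of the cell in the first subsample. Form $J=\lfloor N/r\rfloor$ disjoint blocks of $r$ scores, in order of appearance, and put
\[
\widehat q_{s,r}=\frac1{\E J}\sum_{\text{blocks}}\kappa_r .
\]
The denominator is computable from $p_s$. For other pairs put $\widehat q_{s,r}=0$. Then $\E\widehat q_{s,r}=\widetilde q_{s,r}$.

The Poisson Poincar\'e inequality $\Var f(N)\le\lambda_s\E\{f(N+1)-f(N)\}^2$ \cite{klaassen} gives
\[
\Var J\le\lambda_s\Pbb(r\text{ divides }N+1)=\E\bigl[N\one\{r\text{ divides }N\}\bigr]\le r\,\E J .
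\]
Since $|q_{s,r}|\le1$, it follows that $\Var\widehat q_{s,r}\le C^r/\E J$. If $\lambda_s\ge2r$, then $\E J\ge\lambda_s/(2r)$. Otherwise $\E J\ge\Pbb(N=r)\ge e^{-2r}(\lambda_s/r)^r$. Because $r\le\log m$, active pairs satisfy $\lambda_s/r\ge(r/L)^6/(6x)$. Moreover, $(L/r)^r\le e^L$. Consequently, for every active pair,
\[
\Var\widehat q_{s,r}\le\frac B{\lambda_s}\quad\text{and}\quad\frac1{\lambda_s}\le B,
\qquad\text{where }B=(Cx)^L\le m^{Cc_1}.
\]
The constants $C$ in this display do not depend on $c_1$.

For a stratum $a$ with weight $p_a$ and intensity $\lambda_a=\bar np_a$, put $\widehat M_{a,r}=\sum_{s:s_A=a}(p_s/p_a)\widehat q_{s,r}$. Let $\widehat M'_{a,r}$ be its copy from the second subsample, and define
\[
\widehat T(A)=\sum_{r\le L}\sum_ap_a\widehat M_{a,r}\widehat M'_{a,r}.
\]
This is unbiased for $\widetilde T(A)$. We have $|\E\widehat M_{a,r}|\le1$ and $\Var\widehat M_{a,r}\le B/\lambda_a$. Also $\widehat M_{a,r}=0$ unless $1/\lambda_a\le B$. Hence $\Var(\widehat M_{a,r}\widehat M'_{a,r})\le3B^3/\lambda_a$. By independence across strata, the standard deviation of $\widehat T(A)$ is at most $L\sqrt{3B^3/\bar n}$, which is at most $CLm^{-1/4}$ if $c_1$ is small enough. The random errors along an ordering therefore have total mean absolute value at most
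\[
CdLm^{-1/4}\le C(\log m)^{-2}\le CL^{-2}.
\]
The truncation cost $C/n$ is also $O(L^{-2})$. This proves \eqref{eq:knownpath}.

\section{Lower bounds}\label{app:lower}

We first build two populations of cell rates that the data cannot separate. In one, a constant fraction of the rates equal $1/2$. In the other, all rates stay away from $1/2$. We then show that an accurate estimator of any scalar target would separate them, if it were run several times with different simulated scores in a block of reference cells.

\subsection{Two priors on a cell}

\begin{lemma}[Interlaced moment matching]\label{lem:match}
Let $k\ge2$ be an integer and let $1/k\le\sigma\le1$. There are a number $t^*\in[\sigma^2/4,2\sigma^2]$ and finitely supported random variables $t_0,t_1\in[0,1]$, with the same first $k$ moments, such that
\[
\Pbb(t_0=t^*)\ge\frac13,\qquad|t_1-t^*|\ge\frac\sigma{6k},\qquad\E t_0\le14\,t^* .
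\]
\end{lemma}

\begin{proof}
Let
\[
\mathsf F(\varphi)=\Bigl(\frac{\sin k\varphi}{\sin\varphi}\Bigr)^2=\sum_{|l|<k}(k-|l|)e^{2\mathrm il\varphi}.
\]
Over a period, $\mathsf F$ has mean $k$, and $\mathsf F^2$ has mean $k(2k^2+1)/3\in[2k^3/3,k^3]$. For $i=0,1$, let $\varphi_i$ have probabilities proportional to $\mathsf F^2$ on the grid
\[
\{\pi(l+i/2)/(3k):0\le l<3k\}.
\]
Averaging over either grid gives the exact mean of any trigonometric polynomial in $2\varphi$ of degree less than $3k$. Since $\mathsf F^2$ has degree $2k-2$, the variables $\varphi_0$ and $\varphi_1$ give equal expectations to all such polynomials of degree at most $k$. Also $\Pbb(\varphi_0=0)\ge k^4/(3k\cdot k^3)=1/3$. The inequality $\mathsf F^2\sin^2\varphi\le\mathsf F$ gives $\E\sin^2\varphi_0\le3/(2k^2)$.

Put $\varphi^*=\pi\lceil\sigma k/2\rceil/(3k)$, so that $\pi\sigma/6\le\varphi^*\le\min\{\pi\sigma/3,\pi/4\}$. Define $t^*=\sin^2\varphi^*$ and $t_i=\sin^2(\varphi^*+\varphi_i)$. Then $t^*$ lies in the stated range, the first $k$ moments agree, and $\E t_0\le2t^*+3/k^2\le14\,t^*$. Finally,
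\[
t_1-t^*=\sin(\varphi_1)\sin(\varphi_1+2\varphi^*).
\]
Both angles lie on the shifted grid modulo $\pi$, so both factors have modulus at least $\sin(\pi/(6k))\ge1/(2k)$. The larger modulus is at least $\frac12\sin2\varphi^*\ge\sigma/3$.
\end{proof}

\begin{lemma}[Hard cells]\label{lem:hard}
Fix $C_0\ge2$ and $\epsilon_0>0$. Let $n'>0$ be real, let $\lambda=C_0n'/m$, and evaluate $\rho$ and $\rho_*$ at $(n',m)$. There are a number $\eta\in[c\rho,1/4]$ and finitely supported priors $\Pi_0,\Pi_1$ on nonzero pairs $\mu\in[0,\infty)^2$ with the following properties, where $\theta=\mu_1/(\mu_1+\mu_2)$.
\begin{enumerate}
\item[(i)] The two mixtures of $\Poi(\mu_1)\otimes\Poi(\mu_2)$ are within $\epsilon_0/m$ in total variation.
\item[(ii)] Under $\Pi_0$, $\mu=(\lambda,\lambda)$ with probability at least $1/3$, and $\E(\mu_1+\mu_2)\le15\lambda$.
\item[(iii)] Under $\Pi_0$, $\mu_1+\mu_2\le4\lambda$ whenever $|\theta-1/2|<\eta$.
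\item[(iv)] Under $\Pi_1$, $|\theta-1/2|\ge\eta$.
\end{enumerate}
One can also require $\mu_1+\mu_2=2\lambda$ under both priors, with $\eta\in[c\rho_*,1/4]$. The constant $c$ depends only on $C_0$ and $\epsilon_0$.
\end{lemma}

\begin{proof}
Put $x=m\log m/n'$, and let $C_1$ be large in terms of $C_0$ and $\epsilon_0$. We use the bound $\sum_{l>k}y^l/l!\le(ey/k)^k$, valid for $0\le y\le k$.

\emph{Constant total intensity.} Apply Lemma~\ref{lem:match} with $\sigma=1$. For $0<\gamma\le1$, put $v_i=\gamma(t_i-t^*)$ and let $\Pi_i$ be the law of $\lambda(1+v_i,1-v_i)$. Then (ii)--(iv) hold with $\eta=\gamma/(12k)$. The likelihood ratios $L_v=(1+v)^{N_1}(1-v)^{N_2}$ with respect to $\Poi(\lambda)^{\otimes2}$ satisfy $\E L_vL_{v'}=e^{2\lambda vv'}$. By the Cauchy--Schwarz inequality,
\[
\TV^2\le\frac14\sum_{l>k}\frac{(2\lambda)^l}{l!}(\E v_0^l-\E v_1^l)^2\le\Bigl(\frac{2e\lambda\gamma^2}k\Bigr)^k
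\quad\text{if }2\lambda\gamma^2\le k .
\]
If $x\le1$, take $k=\lceil C_1\log m\rceil$ and $\gamma=\sqrt x$. The base of the last power is then at most $1/e$. If $x>1$, take $k=2+\lfloor C_1\log m/\log(ex)\rfloor$ and $\gamma=1$. The base is then at most $2eC_0\log(ex)/(C_1x)\le(ex)^{-1/2}$. In both cases $\TV\le m^{-C_1/4}\le\epsilon_0/m$ and $\eta\ge c\rho_*$. This proves the last assertion, and also the first when $x\le1$.

\emph{Variable total intensity, $x>1$.} Take $k=\lceil C_1\log m\rceil$ and $\sigma=\max\{1/k,x^{-1/2}\}$. Let $\Pi_i$ be the law of $(\lambda t_i/t^*,\lambda)$. Then (ii) holds, and (iii) holds for any $\eta\le1/4$. Moreover, $0\le\mu_1\le4\lambda x=4C_0\log m$. The expansion
\[
e^{-\mu_1}\frac{\mu_1^N}{N!}=\sum_{l\ge N}(-1)^{l-N}\binom lN\frac{\mu_1^l}{l!}
\]
gives $\TV\le\sum_{l>k}(8C_0\log m)^l/l!\le m^{-C_1}\le\epsilon_0/m$. Under $\Pi_1$,
\[
|\theta-\tfrac12|=\frac{|t_1-t^*|}{2(t_1+t^*)}\ge c\min\Bigl\{1,\frac{|t_1-t^*|}{t^*}\Bigr\}\ge\frac c{k\sigma}\ge c\rho .\qedhere
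\]
\end{proof}

\subsection{Reference cells}

Fix a scalar target $\Theta$. Let $j$ be its distinguished coordinate, or any element of $A$ if $\Theta=\cV(A)$. Call $s$ a \emph{reference cell} if $s_j\le\lceil m_j/2\rceil$, and a \emph{test cell} otherwise. There are at least $m/3$ test cells. If all reference cells have the same quantile function $Q^\circ$, then
\begin{equation}\label{eq:probe}
\Theta=\sum_{s\text{ test}}w_s\|Q_s-Q^\circ\|^2+\Theta',\qquad
w_s=p_s\,\Pbb(\bS\text{ is a reference cell}\mid S_{A'}=s_{A'}),
\end{equation}
where $\Theta'$ does not depend on $Q^\circ$. Here $A'=A$ for $H_{j\mid A}$ and $A'=\varnothing$ for $\cV(A)$. For $\phi_j$, the $w_s$ are averaged over $A'\not\ni j$ with the Shapley weights.

To prove \eqref{eq:probe}, note that $H_{j\mid A}$ and $\cV(A)$ are the expected conditional variances, given $S_{A'}$, of $M_{A\cup\{j\}}$ and $M_A$ respectively. In a stratum whose reference probability is $\pi$, split the variance between and within the two kinds of cells. The within part does not involve $Q^\circ$. The between part is $\pi(1-\pi)\|\bar Q-Q^\circ\|^2$, where $\bar Q$ is the weighted average of the test quantile functions in the stratum. Finally, $\|\bar Q-Q^\circ\|^2$ differs from the weighted average of $\|Q_s-Q^\circ\|^2$ by a term free of $Q^\circ$.

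Now let $0<n'\le n$ and $\varpi=n'/n$, and take the priors of Lemma~\ref{lem:hard}. Under hypothesis $i\in\{0,1\}$, each test cell draws an independent pair $\mu$ from $\Pi_i$. It then produces independent $\Poi(\mu_1)$ and $\Poi(\mu_2)$ numbers of items of types 1 and 2. Write $\theta_s$ for its value of $\theta$. Each reference cell produces items with intensity $2\lambda$, and one fixed reference cell has additional intensity $C_0(n-n')$. The total intensity $\Lambda$ is at least $C_0n$. Let $p_s$ be the intensity of cell $s$ divided by $\Lambda$. If $n'=n$ and $\mu_1+\mu_2=2\lambda$, these weights are uniform.

Let $\mathsf B:\R\to[0,1]$ vanish outside $(-1,1)$ and satisfy $\mathsf B(0)=1$. Define
\[
\mathsf D=\sum_{s\text{ test}}w_s\,\mathsf B\Bigl(\frac{\theta_s-1/2}\eta\Bigr).
\]

\begin{lemma}[The bump cannot be estimated]\label{lem:bump}
There are absolute choices of $C_0$ and $\epsilon_0$ for which the following holds. Let $\widehat{\mathsf D}$ be a randomized statistic of $n$ i.i.d.\ items drawn from the normalized intensities. If $\E|\widehat{\mathsf D}-\mathsf D|\le\mathsf r$ for all intensities in the support of either hypothesis, then $\mathsf r\ge c\varpi$.
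\end{lemma}

\begin{proof}
By (iv), $\mathsf D=0$ under hypothesis 1. By (iii), $0\le\mathsf D\le4\lambda m/(C_0n)=4\varpi$ under hypothesis 0.

Under hypothesis 0, fix a test cell $s$ and condition on its pair being $(\lambda,\lambda)$. For a given $A'\not\ni j$, let the stratum of $s$ contain $b$ cells and have intensity $\Lambda'$, not counting the additional intensity. At least half of these cells are reference cells, so
\[
w_s\ge\frac{2\lambda}\Lambda\cdot\frac{\lambda b}{\Lambda'}.
\]
By (ii), the conditional means of $\Lambda$ and $\Lambda'$ are at most $15C_0n$ and $15\lambda b$. The function $1/(yy')$ is convex on the positive quadrant, so the conditional mean of $w_s$ is at least $2\varpi/(225m)$. Summing over the test cells gives $\E_0\mathsf D\ge c_2\varpi$, with $c_2=2/2025$.

By (i), the laws of the full Poisson data under the two hypotheses are within $\epsilon_0$ in total variation. By Chebyshev's inequality, there are fewer than $n$ items with probability at most $4/C_0$. In that case output zero. Otherwise, select $n$ items in random order without replacement. Given the intensities they are i.i.d., and we output $\widehat{\mathsf D}$ clipped to $[0,4\varpi]$. Comparing the means of the output under the two hypotheses gives
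\[
c_2\varpi\le\E_0\mathsf D-\E_1\mathsf D\le2\mathsf r+4\varpi(8/C_0+\epsilon_0).
\]
It remains to choose $C_0$ and $\epsilon_0$ so that $4(8/C_0+\epsilon_0)\le c_2/2$.
\end{proof}

\subsection{Arbitrary cell laws}

Take $n'=n$, and suppose that an estimator of $\Theta$ has risk at most $\cR$ over $\cP$. Give score $0$ to items of type 1 and score $1$ to items of type 2. Give the reference items independent binary scores that equal $0$ with probability $y$. Then $\|Q_s-Q^\circ\|^2=|\theta_s-y|$. Write $\Theta_y$ for the resulting target. By \eqref{eq:probe},
\[
\Theta_{1/2-\eta}-2\Theta_{1/2}+\Theta_{1/2+\eta}=2\eta\,\mathsf D
\qquad\text{for }\mathsf B(v)=(1-|v|)_+ .
\]
Running the estimator on the three simulated samples estimates $\mathsf D$ with error at most $2\cR/\eta$. Lemma~\ref{lem:bump} gives $\cR\ge c\eta$.

With the first assertion of Lemma~\ref{lem:hard}, this yields $\cR_n(\Theta;\cP)\ge c\rho$. With its last assertion, the weights are uniform and may be revealed to the estimator, so $\cR_n^*(\Theta;\cP)\ge c\rho_*$. The lower bounds of Theorem~\ref{thm:vector} follow by keeping one coordinate of the vector.

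\subsection{Bounded and smooth densities}

Fix an integer $\alpha\ge0$, and suppose that an estimator of $\Theta$ has risk at most $\cR$ over $\cP_\alpha$. Choose a smooth function $\chi$, compactly supported in $(0,1/4)\cup(3/4,1)$, with $|\chi|\le1/2$ and its first $\alpha$ derivatives bounded by $1$. We require its integrals over the two intervals to be $c_\chi$ and $-c_\chi$, for some $0<c_\chi\le1/20$. Choose also a smooth function $\beta_1$, compactly supported in $(1/4,3/4)$ and equal to $1$ on $[0.35,0.65]$, and a smooth function $\beta_2$, supported in $[0.4,0.6]$ and with integral $1$.

Give items of types 1 and 2 preliminary scores with densities $1+\chi$ and $1-\chi$. Test cell $s$ then has density $1+(2\theta_s-1)\chi$. On $[0.4,0.6]$ its quantile function is $u-v_s$, where $v_s=c_\chi(2\theta_s-1)$.

Take $\omega\in\R$, a function $e\in\{\cos,\sin\}$ and signs $\epsilon,\epsilon'$. Put $\kappa=c_\alpha(1+|\omega|)^{-\alpha-1}$. Apply the map
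\[
z\mapsto z+\epsilon\kappa\beta_1(z)e(\omega z)
\]
to the preliminary scores, and give the reference items scores with quantile function
\[
Q^\circ(u)=u+\epsilon'\kappa\beta_2(u)e(\omega u).
\]
For small $c_\alpha$, the first $\alpha+1$ derivatives of both perturbations are small, uniformly in $\omega$. Both maps are then increasing, and the resulting law belongs to $\cP_\alpha$. Call its target $\Theta_{\omega,e,\epsilon,\epsilon'}$.

On the support of $\beta_2$, we have $Q_s(u)=u-v_s+\epsilon\kappa\,e(\omega(u-v_s))$. In \eqref{eq:probe}, only the inner products $\ip{Q_s}{Q^\circ}$ depend on both signs. Hence
\[
\sum_{e,\epsilon,\epsilon'}\epsilon\epsilon'\,\Theta_{\omega,e,\epsilon,\epsilon'}
=-8\kappa^2\sum_{s\text{ test}}w_s\cos(\omega v_s).
\]
For every $\omega$, we can therefore estimate $\sum_sw_s\cos(\omega v_s)$ with error at most $\cR/\kappa^2$.

Take $\mathsf B$ smooth and even. Then $\mathsf B(y)=\int\widehat{\mathsf B}(t)\cos(ty)\,dt$ for a Schwartz function $\widehat{\mathsf B}$. Integrate the preceding estimates against $\widehat{\mathsf B}(t)$, with $\omega=t/(2c_\chi\eta)$. The result estimates $\mathsf D$ with error at most $C_\alpha\eta^{-2\alpha-2}\cR$. By Lemma~\ref{lem:bump},
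\begin{equation}\label{eq:smoothlower}
\cR\ge c_\alpha\,\varpi\,\eta^{2\alpha+2}.
\end{equation}

With $\alpha=0$ and $n'=n$, this gives $\cR_n(\Theta;\cP_0)\ge c\rho^2$. With uniform weights it gives $\cR_n^*(\Theta;\cP_0)\ge c\rho_*^2$. For general $\alpha$ and unknown weights, take $n'=\min\{n,m/\log m\}$. Then $\eta\ge c$ and $\varpi=\rho^2$, where $\rho$ is evaluated at $(n,m)$. So \eqref{eq:smoothlower} gives $\cR_n(\Theta;\cP_\alpha)\ge c_\alpha\rho^2$.

It remains to prove the term $n^{-1/2}$. Take uniform weights, the uniform law in all reference cells, and the density $1+t\chi$ in all test cells, with distribution function $F_t$. Let $\pi\in[1/2,2/3]$ be the fraction of reference cells. Then
\[
\Theta=\pi(1-\pi)\int_0^1\{F_t(z)-z\}^2\,dF_t(z)
=\pi(1-\pi)\,t^2\int_0^1\Bigl(\int_0^z\chi\Bigr)^2dz ,
\]
where we used $\int_0^1(F_t-z)^2\,d(F_t-z)=0$. For $t=1/2$ and $t=1/2+c/\sqrt n$, the targets differ by at least $c_\alpha n^{-1/2}$. The two laws of the sample have Kullback--Leibler divergence at most $1/2$ when $c$ is small. Le Cam's two-point bound gives $\cR\ge c_\alpha n^{-1/2}$, whether or not the weights are known.

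This completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:vector} and of Proposition~\ref{prop:smooth}.\qed

\end{document}
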